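\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\expc}{expc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{A Logarithmic Threshold for Gain-Driven Sampling\\ in High-Gain Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known sample-and-hold versions of the high-gain adaptive controller $u=-ky$ sample at a rate at least proportional to the gain $k$. We determine how far this rate can be lowered when the sampling times are computed from the history of the gain. Consider the minimum phase linear plants whose high-frequency gain has positive definite symmetric part, and call a sampling law universal if it keeps each of them bounded whenever the gain increases to infinity. For nondecreasing $\rho$, we prove that a universal law with steady-state sampling rate at most $\rho(k)$ exists if and only if $\rho(k)/\log k\to\infty$. The lower bound places no restriction on the lengths or the order of the steps. The law that matches it also makes the gain converge under the usual adaptation rule. For SISO plants with constant gain and a small fixed bound on the graininess, we find the exact leading constant.
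\end{abstract}

\section{Introduction}

A high-gain adaptive controller regulates an unknown minimum phase plant by raising a proportional gain $k$ until the output decays \cite{IOP,WB}. Under sample-and-hold, a fixed sampling period cannot support an arbitrarily large gain. Owens \cite{Owens} therefore adapted the period $\mu$ as well, subject in the SISO case to $\mu kCB<2$. Ilchmann and Townley \cite{IT} used laws such as $\mu=1/(k\log k)$, which need no knowledge of $CB$. Gravagne, Davis and DaCunha \cite{GDD} treated the problem on time scales. Their graininess may vary irregularly, provided that $\mu k$ stays below a constant determined by $CB$. They also asked how long a networked controller may be blocked, and pointed to \cite{GDDM} for the suggestion that their bound can sometimes be exceeded.

All of these laws take at least a constant times $k$ samples per unit time. Work on period adaptation \cite{IKL} and on sampled funnel control \cite[Chapter 5]{Den} likewise secures stability by making every step short. Numerical analysis suggests that much less may be enough. Gear and Kevrekidis \cite{GK} and Eriksson, Johnson and Logg \cite{EJL} stabilize explicit integrators for stiff equations by alternating a few short steps with a long one. When the spectrum has a gap, the number of short steps is logarithmic in the stiffness. We know of no matching lower bound over all sampling sequences for the control problem.

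This paper has three objectives. The first and main one is such a lower bound. Suppose that $A$ has an unstable eigenvector outside the range of $B$. If a large constant gain $k$ stabilizes a set of output matrices $C$ of given positive measure in a given bounded region, then the time scale must contain at least $c\log k$ samples per unit time. Theorem~\ref{thm:lower} proves this, in a form that also covers increasing gains. Second, we use the short-and-long step idea of \cite{EJL,GK} to build a sampling law that needs no plant data and tolerates a changing gain. Together these results identify all the rates at which a law driven by the gain alone can stabilize the whole plant class of \cite{GDD} as $k\to\infty$: they are the rates that grow faster than $\log k$ (Theorem~\ref{thm:main}). Third, for SISO plants with constant gain and graininess at most a small constant, we compute the optimal rate to first order. The constant involves the Green's function of the set of possible values of $CB$ (Theorem~\ref{thm:green}).

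\section{Background}

The plant and the feedback law are
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=-ky,
\end{equation}
with $A\in\R^{n\times n}$ and $B,C^T\in\R^{n\times m}$. The number $m$ is fixed throughout, while $n$, $A$, $B$ and $C$ are unknown to the controller. The standard assumptions are as follows.

\begin{description}
\item[(A1)] The plant is minimum phase: all zeros of
$\det\left[\begin{smallmatrix}A-\lambda I&B\\ C&0\end{smallmatrix}\right]$
have negative real part.
\item[(A2)] The matrix $CB+(CB)^T$ is positive definite.
\end{description}

The lower bound uses neither of these. It uses instead a condition that holds for almost every pair $(A,B)$ with $n>m$ and $A$ not Hurwitz.

\begin{description}
\item[(A3)] There are $\lambda\in\C$ and a unit vector $v\in\C^n$ with $Av=\lambda v$, $\operatorname{Re}\lambda>0$ and $v\notin B\C^m$.
\end{description}

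Vector norms are Euclidean, matrix norms are the induced ones, and $|S|$ denotes the Lebesgue measure of a set $S$.

\section{A Time Scale Model}

A time scale with an accumulation point uses infinitely many samples in finite time, so we consider only discrete time scales
$\T=\{0=t_0<t_1<\cdots\}$, with graininess $\mu_i=t_{i+1}-t_i$. A \emph{gain sequence} is a positive nondecreasing sequence $(k_i)$. Its limit is denoted by $k_\infty\in(0,\infty]$. We write $x_i=x(t_i)$ and $y_i=Cx_i$. Holding $u=-k_iy_i$ on $[t_i,t_{i+1})$ gives the model of \cite{GDD},
\begin{equation}\label{model}
x^\Delta=\expc(\mu A)(A-kBC)x,\qquad \expc(X)=\sum_{j\ge0}\frac{X^j}{(j+1)!},
\end{equation}
where $x^\Delta(t_i)=(x_{i+1}-x_i)/\mu_i$. Equivalently, $x_N=\Phi_Nx_0$, where
\begin{equation}\label{step}
\Phi_N=M_{N-1}\cdots M_0,\qquad M_i=e^{\mu_iA}-k_i\int_0^{\mu_i}e^{sA}BC\,ds .
\end{equation}
The closed loop is \emph{bounded} if $\sup_N\|\Phi_N\|<\infty$. We write $\Phi_N(C)$ to show the dependence on $C$, which is polynomial.

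\begin{definition}\label{def:law}
A \emph{sampling law} is a sequence of positive functions $\mu_i=\mu_i(k_0,\dots,k_i)$.
\begin{enumerate}
\item[\textup{(i)}] The law is \emph{universal} if the closed loop is bounded for every plant satisfying \textup{(A1)} and \textup{(A2)} and every gain sequence with $k_\infty=\infty$.
\item[\textup{(ii)}] Let $\rho:(0,\infty)\to(0,\infty)$ be nondecreasing. The law has \emph{budget} $\rho$ if
$\limsup_{N\to\infty}N/t_N\le\rho(k_\infty)$ for every gain sequence with $k_\infty<\infty$.
\end{enumerate}
\end{definition}

Property (i) is a weak form of the conclusion of \cite[Theorem 5.1]{GDD}, on which the proof of gain convergence there rests. No uniformity over plants is required. The laws may be discontinuous and may have unlimited memory. For large $k$, the law $\mu=1/(k\log k)$ has budget $k\log k$.

\section{Stability Preliminaries}

Put $\Gamma(\mu)=\int_0^\mu e^{-sA}B\,ds$. Then $M_i=e^{\mu_iA}(I-k_i\Gamma(\mu_i)C)$, and so
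\begin{equation}\label{det}
\det\Phi_N(C)=e^{t_N\tr A}\prod_{i<N}\det\bigl(I-k_i\Gamma(\mu_i)C\bigr).
\end{equation}
The logarithm of this product resembles the average by which P\"otzsche, Siegmund and Wirth \cite{PSW} characterize scalar exponential stability. Our first lemma uses it to bound
$$
\Lambda_N:=\sum_{i<N}\log(1+k_i\mu_i).
$$

\begin{lemma}\label{lem:det}
Suppose that $A$ has an eigenvalue $\lambda$ with $a:=\operatorname{Re}\lambda>0$. Let $r\ge1$ and $\eta>0$. There is $c_1=c_1(A,B,r,\eta)$ with the following property. If $K\ge1$ and $\sup_N\|\Phi_N(C)\|\le K$ on a set $S\subset[-r,r]^{m\times n}$ with $|S|\ge\eta$, and if $t_N\to\infty$, then
$$
\Lambda_N\le c_1(N+t_N+\log K)\qquad\text{for all }N.
$$
\end{lemma}

\begin{proof}
Let $w$ be a unit row vector with $wA=\lambda w$. Then $wB\ne0$, since otherwise $w\Phi_N=e^{\lambda t_N}w$ would be unbounded. Also
$$
\|\Gamma(\mu)\|\ge\|w\Gamma(\mu)\|\ge\frac{\|wB\|}{|\lambda|}(1-e^{-a\mu})\ge\frac{\|wB\|}{|\lambda|}(1-e^{-a})\min\{1,\mu\}.
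$$
The polynomial $p_i(C)=\det(I-k_i\Gamma(\mu_i)C)$ has degree at most one in each entry of $C$, because changing one entry is a perturbation of rank at most one. Its constant term is $1$, and its linear coefficients are the entries of $-k_i\Gamma(\mu_i)$. Hence the largest modulus $\|p_i\|$ of its coefficients satisfies
$$
\log\|p_i\|\ge\log(1+k_i\min\{1,\mu_i\})-c'\ge\log(1+k_i\mu_i)-\mu_i-c'
$$
with $c'=c'(A,B)$. Now take the logarithm of the modulus in \eqref{det}, average over $S$, and apply Lemma~\ref{lem:mean} of the Appendix to each $p_i$. This gives
$$
n\log K\ge t_N\tr A+\Lambda_N-t_N-c''N
$$
with $c''=c''(A,B,r,\eta)$.
\end{proof}

Lemma~\ref{lem:det} says that a step of length one costs on the order of $\log k$ samples. It charges about the same for a step of length $\log k$, so by itself it does not exclude a bounded sampling rate. To do that we will move $C$ into the complex domain, in directions that leave $CB$ unchanged. The next lemma shows that such a move has little effect on short steps.

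\begin{lemma}\label{lem:growth}
Let $D$ be a real unit row vector with $DB=0$. Let $R\ge1$, and let $\theta\in\C^m$ have all its entries of modulus at most $R$. If $b\ge\max\{1,\|A\|,\|B\|(\|C\|+\sqrt m)\}$, then
$$
\|\Phi_N(C+\theta D)\|\le2R\,b^{2N}e^{bt_N}\prod_{i<N}(1+k_i\mu_i)(1+R\mu_i).
$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $(B\C^m)^\perp$, and put $\|x\|_R=\|x\|+R\|\Pi x\|$. Since $\|e^{sA}-I\|\le bse^{bs}$ for $s\ge0$,
$$
\|e^{sA}x\|_R\le e^{bs}\|x\|+R\|\Pi x\|+Rbse^{bs}\|x\|\le e^{bs}(1+bRs)\|x\|_R .
$$
Since $\Pi B=0$ and $|Dx|\le\|\Pi x\|$, we also have $\|B(C+\theta D)x\|_R\le b\|x\|_R$. By \eqref{step}, the $i$th step therefore multiplies $\|\cdot\|_R$ by at most $e^{b\mu_i}(1+bR\mu_i)(1+bk_i\mu_i)$. The claim follows from $\|x\|\le\|x\|_R\le2R\|x\|$.
\end{proof}

The constructions use the usual normal form. Under (A2) we have $\R^n=B\R^m\oplus\ker C$, so there are coordinates $(y,z)$ in which
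\begin{equation}\label{normal}
\dot y=A_1y+A_2z+Gu,\qquad \dot z=A_3y+A_4z,\qquad G=CB.
\end{equation}
Assumption (A1) says that $A_4$ is Hurwitz, and we choose the coordinates $z$ so that $A_4+A_4^T<0$. If $n=m$, all terms containing $z$ are absent. A superscript $+$ denotes the value after one step.

\begin{lemma}\label{lem:step}
Under \textup{(A1)} and \textup{(A2)} there are $\alpha,h_0\in(0,\frac12)$ and $b\ge\max\{1,\|G\|\}$ such that, for $0<\mu\le h_0$, we have $\|I-\mu G\|\le1-2\alpha\mu$, and a step of length $\mu$ with constant input $u$ satisfies
\begin{align*}
\|y^+-y-\mu Gu\|&\le b\mu(\|y\|+\|z\|)+b\mu^2\|u\|,\\
\|z^+\|&\le(1-2\alpha\mu)\|z\|+b\mu\|y\|+b\mu^2\|u\|.
\end{align*}
\end{lemma}

\begin{proof}
The symmetric parts of $-G$ and $A_4$ are negative definite. For small $\alpha$ and $\mu$, both $\|I-\mu G\|$ and $\|I+\mu A_4\|$ are therefore at most $1-3\alpha\mu$. Now write
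$x^+=x+\mu(Ax+Bu)+O(\mu^2)(\|x\|+\|u\|)$
in the coordinates \eqref{normal}. For small $h_0$, the term $O(\mu^2)\|z\|$ is at most $\alpha\mu\|z\|$.
\end{proof}

\section{System Stability}

We begin with the lower bound.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $(A,B)$ satisfy \textup{(A3)}, let $\Omega\subset\R^{m\times n}$ be a bounded Borel set, and let $\eta>0$. There are constants $c>0$ and $k_*$, depending only on $A$, $B$, $\Omega$ and $\eta$, with the following property. Suppose that
\begin{enumerate}
\item[\textup{(i)}] $\T$ is any discrete time scale with $t_N\to\infty$,
\item[\textup{(ii)}] $(k_i)$ is any gain sequence with $k_\infty>k_*$,
\item[\textup{(iii)}] the set of $C\in\Omega$ for which the closed loop is bounded has measure greater than $\eta$.
\end{enumerate}
Then
\begin{equation}\label{lower}
N\ge c\,t_N\log k_{\lfloor ct_N\rfloor}\qquad\text{for all large }N.
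\end{equation}
In particular, $\liminf_{N\to\infty}N/t_N\ge c\log k_\infty$.
\end{theorem}

\begin{proof}
The constants $c_1,c_2,c_3$ below depend only on $A$, $B$, $\Omega$ and $\eta$. Let $r\ge1$ bound the Frobenius norm on $\Omega$. By (iii) there is $K\ge1$ such that
$$
S=\{C\in\Omega:\ \|\Phi_N(C)\|\le K\text{ for all }N\}
$$
has measure greater than $\eta$. Thus Lemma~\ref{lem:det} applies.

Take $\lambda$ and $v$ from (A3), and put $a=\operatorname{Re}\lambda$. Since $v\notin B\C^m$, there is a real unit row vector $D$ with $DB=0$ and $Dv\ne0$. Each real $C$ has an orthogonal decomposition $C=C_0+\theta D$ with $C_0D^T=0$ and $\theta\in\R^m$. By Fubini's theorem we can fix $C_0$, with $\|C_0\|\le r$, such that
$$
F=\{\theta\in\R^m:\ C_0+\theta D\in S\}\subset[-r,r]^m
$$
has measure at least $\eta/(2r)^{m(n-1)}$. The polynomial
$$
f(\theta)=K^{-1}v^*\Phi_N(C_0+\theta D)v
$$
satisfies $|f|\le1$ on $F$.

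At the complex point $\theta_*=-C_0v/(Dv)$ we have $(C_0+\theta_*D)v=0$. The feedback then does not see the unstable mode, whatever the gain and the time scale, and $M_iv=e^{\lambda\mu_i}v$ for every $i$. Consequently
\begin{equation}\label{blind}
\log|f(\theta_*)|=at_N-\log K,\qquad \|\theta_*\|\le\ell:=r/|Dv|.
\end{equation}
Note that $\ell\ge r$.

Let $j$ be any index with $R:=k_j\ge4\ell^2$. For $i\ge j$ we have $1+R\mu_i\le1+k_i\mu_i$, and for $i<j$ we have $1+R\mu_i\le Re^{\mu_i}$. Hence
$$
\sum_{i<N}\log(1+R\mu_i)\le\Lambda_N+j\log R+t_N .
$$
Lemmas~\ref{lem:growth} and~\ref{lem:det} now show that $|f|\le e^W$ on the polydisc of radius $R$, where
$$
W=(j+2)\log R+c_2(N+t_N+\log K).
$$
By Lemma~\ref{lem:two} of the Appendix, $\log|f(\theta_*)|$ is at most a constant times $1+W/\log R$. With \eqref{blind}, this gives
$$
at_N-\log K\le c_3\Bigl(j+1+\frac{N+t_N+\log K}{\log k_j}\Bigr).
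$$
Set $c=a/(4c_3)$, $k_*=\max\{4\ell^2,e^{1/c}\}$ and $j=\lfloor ct_N\rfloor$. By (i) and (ii), $k_j>k_*$ for large $N$. Dividing by $c_3$, we obtain
$$
4ct_N\le2ct_N+\frac{N}{\log k_j}+O(1)\qquad(N\to\infty),
$$
and \eqref{lower} follows.
\end{proof}

We turn to the construction. Let $\rho$ be positive and nondecreasing, with $\rho(k)/\log k\to\infty$. Put $\omega(\kappa)=0$ for $\kappa<e$, and
$$
\omega(\kappa)=\min\Bigl\{\log\kappa,\ \inf_{k\ge\kappa}\frac{\rho(k)}{\log k}\Bigr\}\qquad(\kappa\ge e).
$$
This function is nondecreasing and tends to infinity. The \emph{burst law} runs in consecutive cycles, starting at $t_0$. Let $\kappa$ be the gain at the start of a cycle. If $\omega(\kappa)<3$, the cycle is a single step of length $1/\rho(\kappa)$. Otherwise put
\begin{equation}\label{param}
\delta=(3/\omega(\kappa))^{1/3},\qquad L=\lceil\delta^{-2}\log\kappa\rceil,
\end{equation}
and proceed as follows.
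\begin{enumerate}
\item Take $L$ \emph{short steps}, each of length $\mu_i=\delta/k_i$.
\item If the gain is now at most $2\kappa$, take one \emph{long step} of length $\delta$. Otherwise end the cycle without it.
\end{enumerate}

\begin{theorem}[Exponential Stability]\label{thm:burst}
The burst law has budget $\rho$. For each plant satisfying \textup{(A1)} and \textup{(A2)} there are $k^*,K,\alpha>0$ such that, for every gain sequence, if a cycle starts at $t_j$ and $k_j\ge k^*$, then
\begin{equation}\label{decay}
\|x(t)\|\le Ke^{-\frac12\alpha(t-t_j)}\|x(t_j)\|,\qquad t_j\le t<\sup\T,
\end{equation}
both at and between the samples. In particular, the burst law is universal.
\end{theorem}

\begin{proof}
Suppose first that $k_\infty<\infty$. Each omitted long step requires the gain to double, so only finitely many are omitted. A cycle with a long step has $L+1$ steps and lasts at least $\delta$, and
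$$
(L+1)/\delta\le3\delta^{-3}\log\kappa=\omega(\kappa)\log\kappa\le\rho(k_\infty).
$$
A single-step cycle also has at most $\rho(k_\infty)$ steps per unit time. The number of steps in a cycle is bounded, so $N\le\rho(k_\infty)t_N+O(1)$. This proves the budget.

For stability, take $\alpha$ and $b$ from Lemma~\ref{lem:step}, and set
$$
U=4b/\alpha,\qquad\varepsilon=\alpha/(6bU),\qquad V=\|z\|+\varepsilon\|y\|.
$$
Consider a cycle with initial gain $\kappa$, and let $V_0$ be the value of $V$ at its start. By \eqref{param}, $\delta\ge(\log\kappa)^{-1/3}$, and as $\kappa\to\infty$,
\begin{equation}\label{limits}
\delta\to0,\qquad\kappa\delta\to\infty,\qquad L/\kappa\to0,\qquad\kappa e^{-\alpha\delta L}\le\kappa^{1-\alpha/\delta}\to0 .
\end{equation}
All the estimates below hold for $\kappa\ge k^*$, where $k^*$ depends only on the plant and $\rho$.

In a short step with gain $k\ge\kappa$ we have $\mu u=-\delta y$. Lemma~\ref{lem:step} gives
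\begin{align}
\|y^+\|&\le(1-2\alpha\delta+2b\delta/k)\|y\|+b\mu\|z\|\le(1-\alpha\delta)\|y\|+b\mu\|z\|,\label{shorty}\\
\|z^+\|&\le(1-2\alpha\mu)\|z\|+2b\mu\|y\|.\notag
\end{align}
Since $\varepsilon b\le\alpha$ and $\delta=k\mu$,
\begin{equation}\label{shortV}
V^+\le(1-\alpha\mu)\|z\|+\varepsilon(1-\alpha k\mu+2b\mu/\varepsilon)\|y\|\le(1-\alpha\mu)V.
\end{equation}
In particular, $\|z\|\le V_0$ throughout the short steps. Iterating \eqref{shorty} with $\mu\le\delta/\kappa$, we find that at their end
$$
\|y\|\le e^{-\alpha\delta L}\frac{V_0}{\varepsilon}+\frac{bV_0}{\alpha\kappa}\le\frac{UV_0}{2\kappa}.
$$

If the long step is taken, its input therefore satisfies $\|u\|\le UV_0$, with $U$ independent of the gain. Lemma~\ref{lem:step} with $\mu=\delta$ gives
$$
\|z^+\|\le\Bigl(1-2\alpha\delta+\frac{bU}{\kappa}+bU\delta^2\Bigr)V_0,\qquad
\|y^+\|\le\Bigl(\frac{bU}{\kappa}+3bU\delta\Bigr)V_0 .
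$$
By \eqref{limits},
\begin{equation}\label{longV}
V^+\le\Bigl(1-\tfrac32\alpha\delta+\frac{2bU}{\kappa}+bU\delta^2\Bigr)V_0\le(1-\alpha\delta)V_0 .
\end{equation}
The whole cycle lasts at most $L\delta/\kappa+\delta\le2\delta$. Thus \eqref{shortV} and \eqref{longV} give $V(t_i)\le e^{-\alpha(t_i-t_j)/2}V(t_j)$ for all $i\ge j$. Between samples,
$\|x(t)\|\le e^{\|A\|}(\|x_i\|+\mu_i\|B\|\|u\|)$,
which is at most a constant times the value $V_0$ of the current cycle. Since a cycle lasts at most $2$, \eqref{decay} follows.
\end{proof}

The burst law therefore meets the design objectives of \cite{GDD}. The deduction is the standard one, as in \cite[Theorem 5.3]{GDD}.

\begin{theorem}\label{thm:adapt}
Assume \textup{(A1)} and \textup{(A2)}, and use the burst law with the update $k^\Delta=\|y\|^2$. For every $x_0$ and every $k_0>0$,
$$
k_\infty<\infty,\qquad\inf_i\mu_i>0,\qquad\sum_i\mu_i\|y_i\|^2<\infty,\qquad y_i\to0,
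$$
and $\limsup N/t_N\le\rho(k_\infty)$. If $k_0\ge k^*$, then $k_\infty\le k_0+K'\|x_0\|^2$, where $K'$ depends only on the plant.
\end{theorem}

\begin{proof}
If no cycle starts with gain at least $k^*$, the gain is bounded. Otherwise let such a cycle start at $t_j$. All later steps have length at most one, so \eqref{decay} gives
$$
k_\infty-k_j=\sum_{i\ge j}\mu_i\|y_i\|^2\le\|C\|^2K^2\|x_j\|^2\,e^{\alpha}\int_0^\infty e^{-\alpha s}\,ds .
$$
In either case $\sum_i\mu_i\|y_i\|^2=k_\infty-k_0<\infty$. For bounded gain the steps of the burst law are bounded away from zero, so $y_i\to0$. The bound on the rate is the budget, and the last claim is the case $j=0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Sampling Threshold]\label{thm:main}
Let $\rho:(0,\infty)\to(0,\infty)$ be nondecreasing. A universal sampling law with budget $\rho$ exists if and only if
$$
\lim_{k\to\infty}\frac{\rho(k)}{\log k}=\infty .
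$$
The condition remains necessary if boundedness is required only for plants of order $m+1$ that satisfy \textup{(A1)} and \textup{(A2)} and have $CB$ in a prescribed neighborhood of $I$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:burst}. For necessity, let $e_1$ be the first unit vector of $\R^m$, and put
$$
A=\begin{bmatrix}I&0\\ e_1^T&-1\end{bmatrix},\qquad B=\begin{bmatrix}I\\0\end{bmatrix}.
$$
The eigenvector $(2e_1^T,1)^T$, with eigenvalue $1$, shows that (A3) holds. For $C=[\,I\ \ 0\,]$ we have $CB=I$, and the only zero is $-1$. Let $\Omega$ be an open ball about this $C$, so small that (A1), (A2) and the restriction on $CB$ hold throughout it. They then also hold for $(\beta A,B,C)$, for all $\beta>0$ and $C\in\Omega$, since the scaling multiplies the zero by $\beta$. Take $c$ from Theorem~\ref{thm:lower} for $(A,B)$, $\Omega$ and $\eta=|\Omega|/2$.

Suppose that a law with budget $\rho$ keeps all these plants bounded whenever $k_\infty=\infty$. Suppose also that $\rho(\kappa_l)\le P\log\kappa_l$ for some constant $P$ and some increasing sequence $1<\kappa_l\to\infty$. We construct a gain sequence that equals $\kappa_l$ for $n_l\le i\le N_l$, where $n_1=0$ and $n_{l+1}=N_l+1$. If the gain stayed at $\kappa_l$ forever from index $n_l$ on, the budget would give $\limsup N/t_N\le P\log\kappa_l$, and hence also $t_N\to\infty$. We can therefore choose $N_l\ge n_l$ with
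\begin{equation}\label{dwell}
N_l\le2P\,t_{N_l}\log\kappa_l,\qquad t_{N_l}\ge l(n_l+1).
\end{equation}
Later gains do not affect $t_{N_l}$, so \eqref{dwell} holds for the completed sequence. For this sequence $k_i\to\infty$ and $t_i\to\infty$.

Put $\beta=3P/c$. By \eqref{step}, the plant $(\beta A,B,C)$ with steps $\mu_i$ and gains $k_i$ has the same matrices $M_i$ as $(A,B,C)$ with steps $\beta\mu_i$ and gains $k_i/\beta$. The latter closed loop is thus bounded for all $C\in\Omega$. For large $l$ we have $\lfloor c\beta t_{N_l}\rfloor\ge n_l$, so Theorem~\ref{thm:lower} gives
$$
N_l\ge c\beta\,t_{N_l}\log(\kappa_l/\beta)=3P\,t_{N_l}\log(\kappa_l/\beta).
$$
This contradicts \eqref{dwell} as $l\to\infty$.
\end{proof}

\section{Discussion}

The dependence of the rate on $k$ matters because adaptation can push the gain far beyond what the plant needs. For $\dot y=u$ with $k^\Delta=y^2$, we have
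$k_{i+1}^2-k_i^2\ge2k_i\mu_iy_i^2\ge y_i^2-y_{i+1}^2$.
Hence $k_\infty\ge|y_0|$ whenever $y_i\to0$. Under a bound on $\mu k$, the final sampling rate is then at least proportional to $|y_0|$. Under the burst law with $\rho(k)=\log k\,\log\log k$ for large $k$, and with a fixed $k_0\ge k^*$, Theorem~\ref{thm:adapt} gives a rate $O(\log|y_0|\log\log|y_0|)$.

We next take up a planned version of the scheduling question in \cite{GDD}. Suppose that the controller may release the network for at most $H$ time units at a time, and that $CB$ is known to lie in a nonempty compact set $E\subset(0,\infty)$. How many samples does it need? Define
\begin{equation}\label{gamma}
\gamma(E)=\sup\Bigl\{-\frac1d\log\max_{g\in E}\prod_{l=1}^d|1-s_lg|\ :\ d\ge1,\ s_1,\dots,s_d>0\Bigr\}\in(0,\infty].
\end{equation}
Allowing complex $s_l$ would not change $\gamma(E)$. Indeed, no factor increases in modulus if $s_l$ is replaced by $\operatorname{Re}s_l$ when this is positive, and by $1/\max E$ otherwise. Thus $e^{-\gamma(E)}$ is the classical convergence factor of polynomial iteration on $E$ \cite{DTT}, \cite[Section 5.5]{Ran}. If $E$ has positive logarithmic capacity, $\gamma(E)$ is the value at $0$ of the Green's function of the complement of $E$ with pole at infinity. If $E$ has capacity zero, $\gamma(E)=\infty$. For an interval,
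$$
\gamma([g_-,g_+])=\log\frac{\sqrt{g_+}+\sqrt{g_-}}{\sqrt{g_+}-\sqrt{g_-}} .
$$

\begin{theorem}\label{thm:green}
Let $(A,B,C)$ be a SISO plant satisfying \textup{(A1)}, with $CB=1$. Let $\nu_H(k)$ be the infimum of $\liminf N/t_N$ over the unbounded discrete time scales with $\mu_i\le H$ on which the plants $(A,gB,C)$, with constant gain $k$, satisfy $\sup_{g\in E}\sup_N\|\Phi_N\|<\infty$. There is $H_0=H_0(A,B,C)>0$ such that
$$
\lim_{k\to\infty}\frac{\nu_H(k)}{\log k}=\frac1{H\gamma(E)}\qquad\text{for }0<H\le H_0 .
$$
In particular, $\nu_H(k)=o(\log k)$ if and only if $E$ has capacity zero.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(E)$ and $g_-=\min E$, and fix $0<\varepsilon<1$.

For the lower bound we may assume $\gamma<\infty$. Choose $H_0$ so that $C\Gamma(\mu)\ge\mu/2$ for $0<\mu\le H_0$. By \eqref{det},
$$
\det\Phi_N=e^{t_N\tr A}\prod_{i<N}(1-s_ig),\qquad s_i=kC\Gamma(\mu_i)\ge k\mu_i/2 .
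$$
By \eqref{gamma}, there is $g\in E$ at which the factors with $s_ig_-<2$ have a product of modulus at least $e^{-\gamma N}$. Each remaining factor has modulus at least $s_ig_-/2\ge1$. Let $J$ be the number of $i<N$ with $\mu_i\ge k^{-\varepsilon}$, and let $k$ be so large that $\ell_k:=\log(k^{1-\varepsilon}g_-/4)>0$. Since $\det\Phi_N$ is bounded uniformly in $g$ and $N$,
$$
J\ell_k\le\gamma N+|\tr A|\,t_N+O(1)\qquad(N\to\infty).
$$
Also $t_N\le JH+Nk^{-\varepsilon}$. Eliminating $J$ gives
$$
\nu_H(k)\ge\frac{\ell_k-H|\tr A|}{H\gamma+\ell_kk^{-\varepsilon}}=\frac{1-\varepsilon+o(1)}{H\gamma}\log k\qquad(k\to\infty).
$$

For the upper bound, fix $0<\gamma'<\gamma$. Choose $s_1,\dots,s_d>0$ such that $p(g)=\prod_l(1-s_lg)$ satisfies $\max_E|p|<q:=e^{-d\gamma'}$. Consider the periodic time scale whose period consists of
$L=\lceil(1+\varepsilon)\log k/(d\gamma')\rceil$
copies of the block of steps $s_1/k,\dots,s_d/k$, followed by one step of length $H$. The estimates below are for $k\to\infty$ and are uniform in $g\in E$.

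Use the coordinates \eqref{normal}, with $G=g$, and put $\xi=y-A_2z/(gk)$. A step of length $\mu$ adds $\mu\expc(\mu A)w$ to the state, where
\begin{equation}\label{velocity}
w=Ax+gBu=\begin{bmatrix}A_1y-gk\xi\\ A_3y+A_4z\end{bmatrix}.
\end{equation}
We have $\|w\|=O(k|\xi|+\|z\|)$ and $|y|\le|\xi|+O(\|z\|/k)$. So a step of length $s_l/k$ acts on $(\xi,z)$ by a matrix of the form
$$
\begin{bmatrix}1-s_lg+O(k^{-1})&O(k^{-2})\\ O(k^{-1})&I+O(k^{-1})\end{bmatrix}.
$$
A block acts by a matrix of the same form, with $p(g)$ in place of $1-s_lg$. For large $k$ its upper left entry has modulus at most $q$. Each block thus multiplies $|\xi|+\|z\|$ by at most $1+O(k^{-1})$. Starting from $x_0=(y_0,z_0)$, this quantity remains $O(\|x_0\|)$ over the $L$ blocks, and at their end
$$
|\xi|\le q^L|\xi_0|+O(k^{-2})\|x_0\|=O(k^{-1-\varepsilon})\|x_0\|,\qquad\|z-z_0\|=O(L/k)\|x_0\|.
$$
At that instant the state therefore tends to $(0,z_0)$, and by \eqref{velocity} $w$ tends to $(0,A_4z_0)$. The map over one period converges to
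$$
\begin{bmatrix}y_0\\z_0\end{bmatrix}\mapsto\begin{bmatrix}0\\z_0\end{bmatrix}+H\expc(HA)\begin{bmatrix}0\\A_4z_0\end{bmatrix}.
$$
This limit does not depend on $g$. Its first column is zero and its lower right block is $I+HA_4+O(H^2)$, so its spectral radius is less than one if $H_0$ is small. For large $k$ the period maps are then uniform contractions in a common norm. Hence
$$
\nu_H(k)\le\frac{dL+1}{H}=\frac{1+\varepsilon+o(1)}{H\gamma'}\log k .
$$
Let $\varepsilon\to0$ and $\gamma'\to\gamma$.
\end{proof}

For example, if $CB$ is known only to lie in $[1,4]$, the optimal number of samples per $H$ time units is $(1+o(1))\log_3k$.

We close with three comments on the hypotheses. First, the condition $v\notin B\C^m$ cannot be dropped from Theorem~\ref{thm:lower}. Take $\dot y=y+gu$ with $g\in[1,2]$ and $k$ large. A step of length $1/(2k)$ multiplies $|y|$ by at most $2/3$, and a step of length $\log k$ multiplies it by $O(k^2)$. So $O(\log k)$ short steps pay for $\log k$ units of time, and a bounded rate suffices.

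Second, the savings have a price. Estimate \eqref{decay} runs from the start of a cycle. An error in the last measurement before a long step is amplified by a factor of order $k\delta$, and we make no claim of robustness to noise uniformly in the gain.

Third, the necessity in Theorem~\ref{thm:main} concerns universality in the sense of Definition~\ref{def:law}. It is not asserted for controllers that achieve gain convergence by some other mechanism. Nor does it cover event triggers or identifiers that use the measured output to fit the time scale to the particular plant.

\section{Conclusions}

For sampling driven by the gain, the rate of order $k$ or more used in \cite{GDD,IT,Owens} can be replaced by any nondecreasing rate that grows faster than $\log k$. No other nondecreasing rate allows a universal law, however the steps are arranged. The lower bound combines two facts: long steps enlarge the determinant of the transition matrix, and a complex change of the output matrix can hide an unstable mode without altering $CB$. For SISO plants with constant gain and a small bound on the graininess, the optimal rate is determined to first order by that bound and the set of possible values of $CB$.

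\section{Appendix}

We prove the two estimates for polynomials used above. Both are of a classical kind. The second is a form of the two-constants theorem (cf.\ \cite[Section 4.3]{Ran}).

\begin{lemma}\label{lem:mean}
Let $r\ge1$, and let $S\subset Q=[-r,r]^d$ have measure at least $\eta>0$. Let $p\ne0$ be a real polynomial of degree at most one in each variable, and let $\|p\|$ be the largest modulus of its coefficients. Then
$$
\frac1{|S|}\int_S\log|p|\ge\log\|p\|-c(d,r,\eta).
$$
\end{lemma}

\begin{proof}
For real $p_0,p_1$, not both zero, the mean of $\log|p_0+p_1t|$ over $[-r,r]$ is at least $\log\max\{|p_0|,r|p_1|\}-1$. If $|p_0|\ge r|p_1|$, this follows from $|p_0+p_1t|\ge|p_0|(1-|t|/r)$. Otherwise it follows because the mean of $\log|t-\tau|$ is least at $\tau=0$, where it equals $\log r-1$. By induction on $d$, the mean of $\log|p|$ over $Q$ is at least $\log\|p\|-d$.

The function $\log\|p\|+d\log(1+r)-\log|p|$ is nonnegative on $Q$. Its integral over $S$ is therefore at most its integral over $Q$, which is at most $|Q|\,d(1+\log(1+r))$. Divide by $|S|\ge\eta$.
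\end{proof}

\begin{lemma}\label{lem:two}
Let $\ell\ge1$, and let $F\subset[-\ell,\ell]^m$ have measure at least $\eta>0$. Let $R\ge4\ell^2$ and $W\ge0$. Suppose that a polynomial $f$ on $\C^m$ satisfies $|f|\le1$ on $F$ and $|f|\le e^W$ on the closed polydisc of radius $R$ about $0$. Then, on the closed polydisc of radius $\ell$ about $0$,
$$
\log|f|\le c(m,\ell,\eta)\Bigl(1+\frac W{\log R}\Bigr).
$$
\end{lemma}

\begin{proof}
First let $m=1$. After halving $\eta$, we may assume that $F$ is compact. Put $d=\lfloor2W/\log R\rfloor+1$, and let $p$ be the part of $f$ of degree less than $d$. Since $\ell/R\le\frac12R^{-1/2}$, Cauchy's estimates give
$$
|f(\theta)-p(\theta)|\le e^W\sum_{j\ge d}(\ell/R)^j\le e^WR^{-d/2}\le1\qquad(|\theta|\le\ell).
$$
Hence $|p|\le2$ on $F$. For $1\le j\le d$, let $\tau_j$ be the least number with $|F\cap(-\infty,\tau_j]|=j\eta/d$. Then $\tau_j\in F$ and $|\tau_i-\tau_j|\ge|i-j|\eta/d$. Lagrange interpolation at these points gives, for $|\theta|\le\ell$,
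$$
|p(\theta)|\le2\sum_{j=1}^d\frac{(2\ell d/\eta)^{d-1}}{(j-1)!\,(d-j)!}=\frac{2(4\ell d/\eta)^{d-1}}{(d-1)!}\le2(4e\ell/\eta)^d .
$$
Thus $|f(\theta)|\le3(4e\ell/\eta)^d$, which proves the case $m=1$.

For $m>1$, let $F'$ be the set of $\theta'\in[-\ell,\ell]^{m-1}$ for which $\{\theta_1:(\theta_1,\theta')\in F\}$ has length at least $\frac12\eta(2\ell)^{1-m}$. By Fubini's theorem, $|F'|\ge\eta/(4\ell)$. Fix a complex $\theta_1$ with $|\theta_1|\le\ell$. The case $m=1$ gives $|f(\theta_1,\cdot)|\le e^{c'(1+W/\log R)}$ on $F'$, with $c'=c'(m,\ell,\eta)\ge0$. Divide $f(\theta_1,\cdot)$ by this bound and apply the induction hypothesis.
\end{proof}

\end{document}
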